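# Hidden spikes that a spectral method recovers accurately and a one-neuron autoencoder does not

Claude

*Autonomous unpublished manuscript*

## Abstract

Conde Mendes et al. showed that a tied autoencoder with one nonlinear neuron can weakly recover a spike that PCA misses. We ask how much a better activation function could add to this.

We prove a Cramér–Rao type inequality for every global minimizer of the empirical risk on the sphere, in the limit $n/d\to\alpha$. It holds for all Lipschitz activations whose training loss does not saturate, and it needs neither convexity nor replica symmetry. We then construct latent laws on which a two-step spectral method has error $O(1/\alpha)$, while all these activations do much worse. For a law with correlation exponent $k\ge2$, their error is at least of order $\alpha^{-1/(k+1)}$, and this rate is attained when $k\ge4$. For a second law it is at least of order $1/\log\alpha$. For a third family, the overlap stays arbitrarily small up to arbitrarily large $\alpha$.

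We also give a law with infinite correlation exponent that is equally easy for the spectral method. On it, spherical gradient flow on the population risk stays at chance level on the hidden spike for any time $o(d)$, for every activation of polynomial growth.

## 1 Introduction

Conde Mendes et al. [1] gave a simple setting in which nonlinearity helps unsupervised learning. Their data contain a spike that appears in the covariance and a second spike that does not. A single nonlinear neuron acquires a positive overlap with the second spike, because the two latent variables are dependent. This is proved for population gradient flow with correlation exponent 2 or 3, and computed for empirical risk minimization (ERM) under a replica symmetric assumption.

Those guarantees concern weak recovery, and the activations were not optimized. In supervised learning, tuning the loss can bring ERM to or near the Bayes-optimal error [2–4]. One might therefore expect a tuned activation to compete with the best efficient algorithms. We show that in general it does not, and we find the exact rate for a class of latent laws.

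**The data.** We use the spiked cumulant model [1, 5, 6] with orthonormal spikes $u,v\in\mathbb R^d$, as in Lemma 4.1 of [1]. A sample is

$$x=y_uu+y_vv+z^\perp,\qquad y_u=\lambda+z_u,\qquad y_v=\frac{\nu+z_v}{\sqrt{1+\mathbb E\nu^2}}.$$

Here $z_u,z_v$ and $z^\perp\in\{u,v\}^\perp$ are independent standard Gaussians, independent of the latents $(\lambda,\nu)$. The latents are centered and uncorrelated, with finite positive variances. The covariance is then $I+\mathbb E[\lambda^2]uu^\top$, which does not involve $v$. The *correlation exponent* $k^\star$ is the least $k$ with $\mathbb E[\lambda^k\nu]\neq0$.

**The autoencoder.** The reconstruction is $\hat x=w\,\sigma(w\cdot x)$ with $\|w\|=1$. Using another radius $\varrho$ amounts to replacing $\sigma$ by $\varrho\sigma(\varrho\,\cdot)$. We have

$$\|x-\hat x\|^2=\|x\|^2-F(w\cdot x),\qquad F(h)=h^2-(h-\sigma(h))^2 .$$

Training is thus projection pursuit [7] with index $F$. We write $m=(m_u,m_v)=(w\cdot u,w\cdot v)$ and call $1-m_v^2$ the *error*. The activation may depend on the latent law and on $\alpha=\lim n/d$, but not on $d$.

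The obstruction is that the neuron sees only one projection of the data. The information about $v$ lies in its dependence with $u$, and the neuron loses sight of $u$ as it approaches $v$. Theorem 4.2 makes this quantitative. For Lipschitz, non-saturating activations, it leads to our first main result:

> **For each $k\ge4$ there is a law with $k^\star=k$ on which ERM with the best activation needs $n\asymp d/\varepsilon^{k+1}$ samples for error $\varepsilon$, while a spectral method needs $O(d/\varepsilon)$.**

**Infinite correlation exponent.** Dependent latents with $k^\star=\infty$ are left open in [1]. Section 2 shows that many such laws are easy to learn. The gradient flow theorem of [1] does not extend to all of them, which is our second main result:

> **There is a law that is learnable from $O(d)$ samples on which population gradient flow misses the hidden spike for any time $o(d)$, for every activation of polynomial growth.**

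**Earlier work.** Optimal losses and Fisher information bounds in the proportional regime are known for convex losses [2, 3, 8]. For non-convex ERM, sharp asymptotics have been proved under stability or trivialization conditions [9, 10]. A lower bound over all activations cannot assume such conditions. Outside them, [11] bounds the feasible histograms of projected Gaussian data, [12] studies algorithmically reachable errors, and [13] gives a formula for the free energy of the spherical perceptron. We do not use these results.

Lower bounds for online training of a one-neuron denoiser with *independent* latents appear in [14]. Separation of dependent sources in fixed dimension is studied in [15, 16]. We know of no earlier bound, uniform over activations, that separates this autoencoder from efficient algorithms.

Below, $g$ is a standard Gaussian, $\gamma$ is its density, $\mathrm{He}_k$ are the probabilists' Hermite polynomials, and $\xi$ is an independent uniform sign.

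## 2 A spectral baseline

Our benchmark is a standard two-step method, in the spirit of [17, 18]. Fix $p\in\{1,2\}$ and an even or odd 1-Lipschitz function $T$ with $|T|\le1$. Compute the top principal component $\hat u$ on half of the data, and set $\hat P=I-\hat u\hat u^\top$. On the other half, proceed as follows.

- If $p=1$, let $\hat v$ be the normalized average of $T(\hat u\cdot x)\hat Px$.
- If $p=2$, average $T(\hat u\cdot x)\hat P(xx^\top-I)\hat P$, and let $\hat v$ be a unit eigenvector for the eigenvalue of largest modulus.

**Proposition 2.1 (Baseline error).** *Let $\nu$ be sub-Gaussian with variance one, and let $\kappa=|\mathbb E[T(y_u)\mathrm{He}_p(y_v)]|>0$. With probability tending to one,*

$$1-(\hat v\cdot v)^2\le \frac{C}{\kappa^2\alpha}.$$

*The constant $C$ depends only on an upper bound for the sub-Gaussian norm of $\nu$ and a lower bound for $\mathbb E\lambda^2$.*

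The proof is in Appendix A. By uniqueness of Fourier transforms, a rescaled sine or cosine gives $\kappa>0$ whenever $\mathbb E[\nu\mid\lambda]$ or $\mathbb E[\nu^2\mid\lambda]$ is not constant. A finite correlation exponent is not required.

## 3 Gradient flow: a trap for every activation

The law $\lambda\sim\mathcal N(0,1)$, $\nu=\xi|\lambda|$ is mentioned in [1] as an open case. We use a version in which the dependence levels off:

$$\lambda\sim\mathcal N(0,1),\qquad \nu=\xi\sqrt{2\big(1-e^{-3\lambda^2/2}\big)}. \tag{1}$$

Here $\mathbb E\nu^2=1$ and $k^\star=\infty$. Proposition 2.1 applies with $T=\cos$, $p=2$ and $\kappa=\frac12(e^{-5/8}-e^{-1})$.

**Theorem 3.1 (Gradient flow misses an easy spike).** *Take the law (1) and any measurable $\sigma$ of polynomial growth. Run spherical gradient flow on the population risk from a uniform point. For every $t_d=o(d)$,*

$$\sup_{t\le t_d}|m_v(t)|=O_{\mathbb P}(d^{-1/2}).$$

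*If $\mathbb E[F(g)\mathrm{He}_2(g)]>0$, the same bound holds for the supremum over all $t\ge0$.*

The last condition is the condition $C_2<0$ under which [1] proves fast recovery of $u$. The corresponding failure statement in [1] needs a further assumption on the activation and covers only the early dynamics.

*Idea of the proof.* The flow climbs along the axis $m_v=0$ until its first stationary point. The loss has been decreasing all the way there. For the law (1), this forces the stationary point to be stable in the direction $v$. Appendix B gives the details.

## 4 Empirical risk minimization: an information inequality

Let $G_n(w)=\frac1n\sum_\mu F(w\cdot x_\mu)$. Minimizing the empirical risk means maximizing $G_n$.

**Definition 4.1.** An *ERM estimator* is a unit vector $\hat w$ with $G_n(\hat w)\ge\max_{\|w\|=1}G_n(w)-o_{\mathbb P}(1)$. An activation is *admissible* if it is Lipschitz and does not saturate, meaning that

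$$\limsup_{d\to\infty}\ \mathbb E\max_{\|w\|=1}G_n(w)<\sup F.$$

Saturation is impossible when $F$ is unbounded above. Hence the linear, ReLU, tanh, ELU, Swish, sigmoid and GELU activations are always admissible. Some such condition is needed: for $\sigma(h)=h-\sqrt{h^2+1}$ the risk is constant, and $v$ itself is a minimizer.

The definition also covers an unconstrained minimizer whose norm converges to a positive constant. After normalization, it is an ERM estimator for the rescaled activation.

Write $y=(y_u,y_v)$ and define

$$s=(s_u,s_v)=\Big(\lambda,\ \frac{\nu-\mathbb E[\nu^2]z_v}{\sqrt{1+\mathbb E\nu^2}}\Big).$$

Gaussian integration by parts gives, also conditionally on the latents,

$$\mathbb E[y\varphi(y)]=\mathbb E[\nabla\varphi(y)]+\mathbb E[s\varphi(y)]. \tag{2}$$

Thus $\mathbb E[s\mid y]$ is the score of $y$ relative to a standard Gaussian. The part of the Fisher information that survives in one projection is the $2\times2$ matrix

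$$J(m)=\mathbb E\big[\mathbb E[s\mid m\cdot y]\ \mathbb E[s\mid m\cdot y]^\top\big].$$

**Theorem 4.2 (Information inequality for one neuron).** *For every latent law as in Section 1, every $\alpha\in(0,\infty)$ and every admissible activation, the overlaps of any ERM estimator satisfy*

$$mm^\top\preceq\alpha\,(1-|m|^2)\,J(m)+o_{\mathbb P}(1)\,I .$$

*In particular,*

$$m_v^2\le\alpha(1-|m|^2)J_{vv}(m)+o_{\mathbb P}(1). \tag{3}$$

*Idea of the proof.* Shrinking $m$ frees some of the norm of $w$, but changes the law of the pre-activations. The freed norm can undo this change by fitting the noise. If the inequality fails, some norm is left over, and it can be spent on an arbitrary random direction. There are then exponentially many well separated near-minimizers. Such a large set can fit linearly many extra samples almost perfectly, which forces saturation. The full proof is in Appendix C.

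**The constant is optimal.** Take $\lambda\sim\mathcal N(0,\beta)$ and a linear activation. The theorem gives $m_u^2/(1-m_u^2)\le\alpha\beta^2/(1+\beta)$. For $\alpha\beta^2>1$ the true limit is $(\alpha\beta^2-1)/(1+\beta)$ [19]. The ratio of the two tends to one as $\alpha\to\infty$.

## 5 Weak recovery $\neq$ accurate recovery

In this section $\nu\sim\mathcal N(0,1)$, so the hidden spike can be seen only through its dependence with the visible one. Lower bounds hold for every admissible activation and every ERM estimator, with probability tending to one as $d\to\infty$. The proofs are in Appendices D and E.

**The exact rate.** Let $\ell$ be the least $i\ge1$ for which $\mathbb E[\lambda^i\mid\nu]$ is not constant. Clearly $\ell\le k^\star$. If $\lambda$ is sub-Gaussian and the latents are dependent, then $\ell<\infty$, because moments determine the conditional law of $\lambda$.

**Theorem 5.1 (Best error over all admissible activations).** *Let $\lambda$ be sub-Gaussian and $\nu\sim\mathcal N(0,1)$, and suppose they are dependent. There are constants $c,C>0$, depending only on the law, with the following properties.*

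1. *For $\alpha\ge1$, the error is at least $c\,\alpha^{-1/(\ell+1)}$.*
2. *If $\ell\ge4$ and $\alpha$ is large enough, there is a smooth admissible activation for which every ERM estimator has error at most $C\alpha^{-1/(\ell+1)}$, with probability tending to one.*

For $k\ge2$, let $P_k$ be the law with density

$$\gamma(\lambda)\gamma(\nu)\Big(1+c_k\,\mathrm{He}_k(\sqrt2\lambda)\,e^{-\lambda^2/2}\sin\nu\Big),$$

where $c_k>0$ is small enough for positivity. By orthogonality of Hermite polynomials, both marginals are standard Gaussian and $\ell=k^\star=k$. Proposition 2.1 applies, and together with Theorem 5.1 it gives the first main result. In [1], the weak recovery threshold of message passing is the same for all finite $k^\star\ge2$. For the autoencoder on $P_k$, the correlation exponent enters the exponent of the sample complexity.

**An exponential gap.** With heavier tails, the error need not decay at any polynomial rate.

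**Theorem 5.2 (Logarithmic error).** *There is a law with all moments finite and $k^\star=\infty$ for which the baseline has error $O(1/\alpha)$, while the autoencoder has error at least $c/\log\alpha$ for all $\alpha\ge2$.*

For this law, a small error $\varepsilon$ costs the autoencoder $e^{\Omega(1/\varepsilon)}d$ samples.

**An unbounded gap at constant overlap.** The last two theorems concern small errors. The next one shows that the autoencoder can be almost blind when the baseline is already almost exact.

**Theorem 5.3 (Unbounded gap).** *There is an absolute constant $C$ with the following property. For every $k\in\{2,3,\dots\}\cup\{\infty\}$ and every sufficiently large integer $K$, there is a sub-Gaussian law with $k^\star=k$ such that, at every $\alpha$, the baseline has error at most $C/\alpha$ and the autoencoder satisfies*

$$m_v^2\le\frac{C\alpha}{K}\,(1-m_u^2)+o_{\mathbb P}(1).$$

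The law spreads the dependence over $K$ scales of $\lambda$, so $\mathbb E\lambda^2$ grows exponentially with $K$. One projection can use only a bounded number of these scales. Because of the factor $1-m_u^2$, the conclusion survives projecting $u$ out of $\hat w$, as long as the remaining norm does not vanish.

**The downstream task.** In [1], the label $\mathrm{sign}(v\cdot x)$ is predicted by $\mathrm{sign}(w\cdot x)$. If $m_v\ge0$ and the error is $\varepsilon$, then $w\cdot x=m_vy_v+m_u\lambda+\sqrt\varepsilon\,g$ with $|m_u|\le\sqrt\varepsilon$. Since $y_v$ is Gaussian given the latents, the misclassification rate is of order $\sqrt\varepsilon$. On $P_k$ it is therefore $\Omega(\alpha^{-1/(2k+2)})$ for the autoencoder and $O(\alpha^{-1/2})$ for the baseline.

## 6 Conclusion

A nonlinear neuron can detect structure that PCA misses, but tuning its activation does not in general make it an accurate estimator of that structure. Its accuracy is limited by the Fisher information in a single projection.

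Our results concern the weight vector of one tied neuron. They do not cover wider networks, and Theorems 5.1 and 5.2 do not cover estimators that combine the neuron with other statistics. Theorem 4.2 applies to the binary latents simulated in [1], but the rates in Section 5 use a Gaussian $\nu$. The upper bound in Theorem 5.1 is about global minimizers and makes no algorithmic claim. The exact rate for $\ell\le3$ remains open.

## A Proof of Proposition 2.1

The concentration and perturbation tools used in the appendices are standard; see [20].

We may assume $\alpha\ge1$. Put $\beta=\mathbb E\lambda^2$. The sample covariance differs from $I+\beta uu^\top$ by at most $C\sqrt{(1+\beta)/\alpha}$ in operator norm, with probability tending to one. Indeed, the $2\times2$ latent block converges, the off-diagonal block is conditionally Gaussian, and the remaining block is Wishart. The Davis–Kahan theorem gives

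$$\|\hat u-u\|\le C/\sqrt{\alpha(1+\beta)}$$

after a choice of sign. By the parity of $T$, this choice changes the second-stage statistic at most by a sign.

Let $P=I-uu^\top$, and let $X$ be the second half of the data. Each of the following steps changes the statistic by at most $C/\sqrt\alpha$ in norm.

1. Replace $\hat P$ by $P$. This uses $\|X\|\le C\sqrt{n(1+\beta)}$ and $\|XP\|\le C\sqrt n$.
2. Replace the average by its mean given $\hat u$. This uses Bernstein's inequality and a net, since $T$ is bounded and $Px$ is sub-Gaussian.
3. Replace $T(\hat u\cdot x)$ by $T(y_u)$ in that mean. This uses Cauchy–Schwarz and $\|T(\hat u\cdot x)-T(y_u)\|_2\le\sqrt{1+\beta}\,\|\hat u-u\|$.

The result is $\pm\kappa v$ if $p=1$, and $\pm\kappa vv^\top$ if $p=2$. Normalizing in the first case, and applying Davis–Kahan in the second, proves the claim. ∎

## B Proof of Theorem 3.1

Write $m=(a,b)$. The population risk is a constant minus

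$$\Phi(a,b)=\mathbb EF\big(a\lambda+b\nu/\sqrt2+\sqrt{1-b^2/2}\,g\big).$$

This function is smooth near the closed unit disc and even in each variable. The flow is $\dot m=\nabla\Phi-(m\cdot\nabla\Phi)m$. Hence

$$\dot a=aU(a,b),\qquad \dot b=bV(a,b),$$

with $U,V$ smooth and even in each variable.

Let $f(a)=\mathbb E(F*\gamma)''(a\lambda)$, so that $f(0)=\mathbb E[F(g)\mathrm{He}_2(g)]$ and $\partial_a\Phi(a,0)=af(a)$. The function $2e^{-3\lambda^2/2}$ is the density of $\mathcal N(0,1/4)$ relative to $\mathcal N(0,1)$. Therefore

$$\partial_b^2\Phi(a,0)=\tfrac12\mathbb E\big[(\nu^2-1)(F*\gamma)''(a\lambda)\big]=\tfrac12f(a)-\tfrac12f(a/2).$$

It follows that

$$U(a,0)=(1-a^2)f(a),\qquad V(a,0)=(\tfrac12-a^2)f(a)-\tfrac12f(a/2). \tag{4}$$

In particular $V(0,0)=0$, so $|V|\le C|m|^2$.

**Step 1 (no initial growth).** If $f(0)\le0$, then also $U\le C|m|^2$. So $\frac{d}{dt}|m|^2\le C|m|^4$, and $|m|^2$ cannot double before time $c/|m(0)|^2$. Since $|m(0)|^2=O_{\mathbb P}(1/d)$, the claim follows in this case.

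**Step 2 (the climb).** Now let $f(0)>0$, and by symmetry $a(0)>0$. Let $a^*\in(0,1]$ be the first zero of $U(\cdot,0)$. Then $f(a^*/2)>0$. Moreover, either $f(a^*)=0$, or $a^*=1$ and $f(1)\ge0$. In both cases (4) gives $V(a^*,0)<0$.

Choose a small $\epsilon>0$ such that $V\le-c_0<0$ on the box $|a-a^*|\le\epsilon$, $|b|\le\epsilon$. Put $a_1=a^*-\epsilon$.

With probability tending to one, $a(0)\ge1/d$ and $|m(0)|^2\le(\log d)/d$. While $a\le a_1$ and $|b|\le d^{-1/4}$, we have $U\ge c>0$. This phase therefore lasts a time $O(\log d)$, during which $\int a^2dt\le C$ and $\int b^2dt=o(1)$. Since $|V|\le C|m|^2$, we get $|b(t)|\le C|b(0)|$ throughout. So the phase ends with $a=a_1$.

**Step 3 (the trap).** Inside the box, $|b|$ decreases. The flow cannot leave through $a=a_1$, where $U>0$ for small $b$.

If $a^*$ is a simple zero of $U(\cdot,0)$, the side $a=a^*+\epsilon$ either lies outside the disc or has $U<0$ for small $b$. The flow cannot leave there either.

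If the zero is multiple, then $|\dot a|\le C((a^*-a)^2+b^2)$. While $|b|\le a^*-a$, the logarithmic derivative of $|b|/(a^*-a)$ is at most $-c_0+2C\epsilon<0$. This ratio therefore stays below one, and $a$ never passes $a^*$.

Thus $|b(t)|\le C|b(0)|$ for all $t$. ∎

## C Proof of Theorem 4.2

### C.1 Restricted maxima

Put $N=d-2$ and $|h|_n=\|h\|/\sqrt n$ for $h\in\mathbb R^n$. Let $X$ be the data matrix. Choose $R$ such that $\max_{\|w\|=1}|Xw|_n\le R$ with probability tending to one. Define $H(h)=\frac1n\sum_\mu F(\bar h_\mu)$, where $\bar h$ is the projection of $h$ onto the ball $\{|h|_n\le R\}$.

Since $\sigma$ is Lipschitz, $|F(h)-F(h')|\le C(1+|h|+|h'|)|h-h'|$. So $H$ is permutation invariant, bounded, and Lipschitz for $|\cdot|_n$, uniformly in $n$. With probability tending to one, $G_n(w)=H(Xw)$ for all unit $w$.

For a square-integrable variable $A$ and $r\in[0,1]$, set

$$M_n(A,r)=\max_{\omega\in\mathbb R^N,\ \|\omega\|=r}H(\mathbf A+Z\omega).$$

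Here $\mathbf A$ holds $n$ independent copies of $A$, and $Z$ is an independent $n\times N$ standard Gaussian matrix. We need three facts, in which $W_2$ is the quadratic Wasserstein distance.

* *Continuity.* By coupling, $|\mathbb EM_n(A,r)-\mathbb EM_n(A',r')|\le C(W_2(A,A')+|r-r'|)$.
* *Concentration.* $M_n-\mathbb EM_n\to0$ in probability. Given $\mathbf A$, the variance is $O(1/n)$ by Gaussian concentration. The conditional mean is a $W_2$-Lipschitz function of the empirical law of $\mathbf A$, which converges.
* *Dimension.* Changing $N$ by one changes $\mathbb EM_n$ by $o(1)$. A maximizer can be chosen with a rotation invariant law, so deleting its last coordinate and renormalizing moves it by $o_{\mathbb P}(1)$.

It suffices to prove the theorem along a subsequence of any given subsequence. By continuity and a diagonal argument, we may assume $\mathbb EM_n(A,r)\to\Psi(A,r)$ for all $A$ and $r$. Define

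$$\psi(m,\tau)=\Psi\big(m\cdot y+\sqrt\tau g,\ \sqrt{1-|m|^2-\tau}\big),\qquad \psi^*=\max_m\psi(m,0).$$

The function $\psi$ is continuous. It is the limiting maximum of $G_n$ over unit vectors with overlaps $m$ and with overlap $\sqrt\tau$ on a given unit vector orthogonal to $u,v$.

By a finite net, the convergence is uniform in $m$. Hence the overlaps of an ERM estimator approach the set of maximizers of $\psi(\cdot,0)$. Also $\mathbb E\max G_n\to\psi^*$, because $\|X\|^2/n$ is uniformly integrable. Admissibility thus gives

$$\psi^*<\sup F. \tag{5}$$

### C.2 Fitting the noise

The first lemma says how much extra norm is enough to reproduce a given shift of the pre-activations. It uses Gaussian conditioning as in [21]. The factor $\sqrt\alpha$ matches the Wasserstein radius $1/\sqrt\alpha$ found in [11].

**Lemma C.1.** *Let $(A,\Delta)$ be square integrable and independent of $g$. If $r,t\ge0$ and $r+\sqrt\alpha\|\Delta\|_2\le\sqrt{r^2+t}\le1$, then*

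$$\Psi(A+\Delta+\sqrt t\,g,\ r)\le\Psi(A,\sqrt{r^2+t}).$$

*Proof.* Put $D=\sqrt\alpha\|\Delta\|_2$ and condition on the sample vectors $\mathbf A,\boldsymbol\Delta$. Let $\mathbf e$ be a unit vector with $\boldsymbol\Delta=\|\boldsymbol\Delta\|\mathbf e$, and let $\Pi=I-\mathbf e\mathbf e^\top$. By the law of large numbers, $|\boldsymbol\Delta-D\sqrt N\mathbf e|_n\to0$.

The row $\mathbf e^\top Z$ is independent of $\Pi Z$, whose law is invariant under rotations of $\mathbb R^N$. Rotate this row onto the first axis. Up to an error $o_{\mathbb P}(\sqrt n)$ in operator norm, $Z$ becomes

$$[\,\sqrt N\mathbf e+\mathbf g_1,\ \Pi Z'\,],$$

where $\mathbf g_1\in\mathbb R^n$ and $Z'\in\mathbb R^{n\times(N-1)}$ are independent standard Gaussians. Define

$$Y(c,\mathbf b)=\max_{\|\omega'\|^2=r^2-c^2}H\big(\mathbf A+(c+D)\sqrt N\mathbf e+\mathbf b+\Pi Z'\omega'\big).$$

The left side of the lemma is the limit of $\mathbb E\max_{|c|\le r}Y(c,\ c\,\mathbf g_1+\sqrt t\,\mathbf g)$.

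For the right side, use $N+1$ columns. The same reduction gives the matrix $[\sqrt N\mathbf e+\mathbf g_1,\ \mathbf g,\ \Pi Z']$. By hypothesis $t\ge2rD+D^2$, so $c'=\sqrt{t+c^2-(c+D)^2}$ is real for $|c|\le r$. The vector $(c+D,c',\omega')$ has squared norm $r^2+t$. The right side is therefore at least

$$\limsup\ \mathbb E\max_{|c|\le r}Y\big(c,\ (c+D)\mathbf g_1+c'\mathbf g\big).$$

For each fixed $c$, both choices of $\mathbf b$ have law $\mathcal N(0,(t+c^2)I)$ and are independent of $Z'$. So the two values of $Y$ have the same conditional mean, and each has conditional variance $O(1/n)$. Both are equicontinuous in $c$ on an event of probability tending to one. A finite net in $c$ shows that the two expected maxima differ by $o(1)$. ∎

### C.3 Moving the overlaps

The second lemma is a one-dimensional case of the first-order expansion of Wasserstein curves [22]. We prove it because we need it at every point.

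**Lemma C.2.** *The matrix $J$ is continuous on $\{m\ne0\}$. Moreover, let $\delta\in\mathbb R^2$ satisfy $\delta\cdot m>0$, let $\tau\ge0$, and set*

$$b_h=(m-h\delta)\cdot y+\sqrt\tau g_0+\sqrt{|m|^2-|m-h\delta|^2}\;g,$$

*with independent standard Gaussians $g_0,g$. Then, as $h\downarrow0$,*

$$W_2\big(b_0,\ b_h+h\,\mathbb E[\delta\cdot s\mid b_0]\big)=o(h).$$

*Proof.* For $b=m\cdot y+\sqrt\tau g_0$ and any $\delta$, let $p,q,q_2$ be the densities of the measures $\mathbb E[(\delta\cdot s)^i;\ b\in\cdot\,]$ for $i=0,1,2$. Given the latents, $(b,s)$ is jointly Gaussian and $b$ is non-degenerate. So these densities are jointly continuous in their argument and in $(m,\tau)$, and $p>0$.

We have $q^2/p\le q_2$, and $\int q_2$ does not depend on $(m,\tau)$. By generalized dominated convergence, $\int q^2/p=\|\mathbb E[\delta\cdot s\mid b]\|_2^2$ is continuous in $(m,\tau)$. This proves the first claim.

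By (2), for $\varphi\in C_c^\infty$,

$$\frac{d}{dh}\mathbb E\varphi(b_h)=-\mathbb E[(\delta\cdot s)\varphi'(b_h)].$$

So the distribution function of $b_h$ has $h$-derivative equal to the corresponding density $q$. Its quantile function $Q_h$ therefore satisfies

$$\partial_hQ_h=-V_h,\qquad V_h(\cdot)=\mathbb E[\delta\cdot s\mid b_h=Q_h(\cdot)].$$

The map $h\mapsto V_h$ is pointwise continuous and has continuous $L^2(0,1)$ norm, so it is continuous in $L^2$. Hence $Q_0=Q_h+hV_0+o(h)$ in $L^2$.

Evaluate this at the uniform variable $U_h=Q_h^{-1}(b_h)$. Then $Q_0(U_h)$ has the law of $b_0$, and it equals $b_h+hV_0(U_h)+o(h)$ in $L^2$. Finally, $V_0(U_h)\to V_0(U_0)=\mathbb E[\delta\cdot s\mid b_0]$ almost surely. The $L^2$ norms are equal, so this convergence also holds in $L^2$. ∎

### C.4 Many minimizers force saturation

We now add samples one at a time, an idea familiar from the perceptron literature [23].

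**Lemma C.3.** *Fix $m$, $c>0$ and $\Lambda<\sup F$. There is an integer $M$, independent of $d$, with the following property. Let $S$ be a finite set of at least $M$ unit vectors with overlaps $m$ and pairwise distances at least $c$. For a fresh sample $x$, let $Y$ be the $\lceil|S|/M\rceil$-th largest of the values $F(w\cdot x)$, $w\in S$. Then $\mathbb EY\ge\Lambda$.*

*Proof.* Choose $\Lambda'>\Lambda$ and an open interval $\mathcal I$ on which $F\ge\Lambda'$. Fix $\epsilon>0$.

We first claim that there is an $M_0$ such that, among any $M_0$ such vectors, some $w\cdot x$ lies in $\mathcal I$ with probability at least $1-\epsilon$. We have $w\cdot x=m\cdot y+\zeta_w$. The $\zeta_w$ are centered Gaussians independent of $y$, with variance $r^2=1-|m|^2$ and covariances at most $r^2-c^2/2$.

Suppose the claim fails. Subsets of failing sets also fail. By Ramsey's theorem, there are then failing sets of size tending to infinity whose pairwise covariances all tend to a single number $\rho\le r^2-c^2/2$. Positive semidefiniteness forces $\rho\ge0$. In the limit, the variables

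$$m\cdot y+\sqrt\rho\,g_0+\sqrt{r^2-\rho}\,g_i,\qquad i=1,2,\dots,$$

with independent standard Gaussians $g_i$, all avoid $\mathcal I$ with probability at least $\epsilon$. But they are almost surely dense in $\mathbb R$. This proves the claim.

Set $M=2M_0$, and let $\pi$ be the fraction of $S$ with $w\cdot x\in\mathcal I$. If $\pi<1/M$, a random $M_0$-subset of $S$ misses $\mathcal I$ with probability at least $1/2$. So $\mathbb P(\pi<1/M)\le2\epsilon$, and $Y\ge\Lambda'$ outside this event.

At least half of the values are at most $Y$. The negative part of $Y$ is therefore at most $\frac{2}{|S|}\sum_{w\in S}|F(w\cdot x)|$. This is uniformly integrable over $S$ and $d$, because $|F(h)|\le C(1+h^2)$. Taking $\epsilon$ small gives $\mathbb EY\ge\Lambda$. ∎

**Lemma C.4.** *If $\psi(m,\tau)\ge\psi^*$ for some $m$ and some $\tau>0$, then $\psi^*\ge\sup F$.*

*Proof.* Fix $\eta>0$. Let $\mathcal S$ be the set of unit vectors with overlaps $m$ and $G_n>\psi^*-\eta$. Let $e$ be a uniform unit vector in $\{u,v\}^\perp$, independent of the data. With probability tending to one, some $w\in\mathcal S$ has $w\cdot e=\sqrt\tau$.

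Take a maximal $\frac{\sqrt\tau}2$-separated subset $S_0\subset\mathcal S$, chosen without looking at $e$. On the event above, one of its points has $w\cdot e\ge\sqrt\tau/2$. For any given point, this has probability at most $\exp(-\tau N/8)$. Hence $|S_0|\ge\exp(\tau N/16)$ with probability tending to one.

Fix $\Lambda<\sup F$ and take $M$ from Lemma C.3. Add $n'=\lfloor\theta n\rfloor$ fresh samples, one at a time. After each sample, keep the best $1/M$ fraction of the current set, rounded up. If $\theta>0$ is small enough, at least $M$ vectors remain throughout. This choice of $\theta$ does not depend on $\eta$. Evaluating at a surviving vector gives

$$\mathbb E\max G_{n+n'}\ge\frac{\psi^*-\eta+\theta\Lambda}{1+\theta}-o(1).$$

Here the event that $S_0$ is too small contributes $o(1)$, by uniform integrability.

On the other hand, $G_{n+n'}$ is the average of the empirical means over all $n$-element subsets of the samples. So $\mathbb E\max G_{n+n'}\le\mathbb E\max G_n\to\psi^*$. It follows that $\Lambda\le\psi^*+\eta/\theta$. Let $\eta\to0$, and then $\Lambda\to\sup F$. ∎

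### C.5 End of the proof

Suppose that a maximizer $m$ of $\psi(\cdot,0)$ violates the matrix inequality. Then there is a $\delta$ with

$$\delta\cdot m>\sqrt{\alpha(1-|m|^2)\,\delta^\top J(m)\delta}.$$

For a small $\eta>0$, consider the path

$$m_t=m-t\delta,\qquad \tau_t=\eta(|m|^2-|m_t|^2),\qquad r_t^2=1-|m_t|^2-\tau_t.$$

By continuity of $J$, we can choose $\eta$ and $t_0>0$ such that

$$r_t\sqrt{\alpha\,\delta^\top J(m_t)\delta}<(1-\eta)\,\delta\cdot m_t\qquad\text{for }0\le t\le t_0. \tag{6}$$

Fix $t<t_0$ and a small $h>0$. Put

$$b=m_t\cdot y+\sqrt{\tau_t}\,g_0,\qquad \Delta=h\,\mathbb E[\delta\cdot s\mid b],$$

$$A=m_{t+h}\cdot y+\sqrt{\tau_t}\,g_0+\sqrt{\tau_{t+h}-\tau_t}\,g_1.$$

By Lemma C.2, the variable $A+\Delta+(r_{t+h}^2-r_t^2)^{1/2}g$ is within $o(h)$ of $b$ in $W_2$.

Adding independent noise can only reduce the norm of a conditional expectation, so $\|\Delta\|_2^2\le h^2\delta^\top J(m_t)\delta$. Also $r_{t+h}^2-r_t^2=2(1-\eta)h\,\delta\cdot m_t+O(h^2)$. By (6), we get $r_t+\sqrt\alpha\|\Delta\|_2\le r_{t+h}$ for small $h$. Lemma C.1 now gives

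$$\psi(m_t,\tau_t)\le\psi(m_{t+h},\tau_{t+h})+o(h).$$

A continuous function with nonnegative lower right Dini derivative is nondecreasing. So $\psi(m_{t_0},\tau_{t_0})\ge\psi^*$ with $\tau_{t_0}>0$. By Lemma C.4, this contradicts (5).

Every maximizer therefore satisfies the inequality. The positive part of the top eigenvalue of $mm^\top-\alpha(1-|m|^2)J(m)$ is continuous in $m$, including at the origin, since it is at most $|m|^2$. The overlaps of an ERM estimator approach the set of maximizers, and the theorem follows. ∎

## D Proofs of the lower bounds in Section 5

Since $\nu\sim\mathcal N(0,1)$, the variables $y_v=(\nu+z_v)/\sqrt2$ and $s_v=(\nu-z_v)/\sqrt2$ are independent standard Gaussians. For $m_v\ne0$, conditioning also on $z_u$ gives

$$J_{vv}(m)\le j(m_u/m_v),\qquad j(t):=\big\|\mathbb E[s_v\mid y_v+t\lambda]\big\|_2^2\le1.$$

### D.1 Theorem 5.1, first part

Let $R_t=\exp(\sqrt2\,t\lambda z_v-t^2\lambda^2)$ and $B_t=\mathbb E[(s_v+t\lambda)R_t\mid y_v]$. Shifting $z_v$ by $\sqrt2\,t\lambda$ gives

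$$\mathbb E\varphi(y_v+t\lambda)=\mathbb E[R_t\varphi(y_v)],\qquad \mathbb E[s_v\varphi(y_v+t\lambda)]=\mathbb E[B_t\varphi(y_v)].$$

By the Cauchy–Schwarz and Jensen inequalities,

$$j(t)=\mathbb E\frac{B_t^2}{\mathbb E[R_t\mid y_v]}\le\|B_t\|_4^2\,\|R_t^{-1}\|_2 .$$

Since $\lambda$ is sub-Gaussian, near $t=0$ the last factor is bounded and $t\mapsto B_t$ is smooth into $L^4$. For $i<\ell$ and $\varphi\in C_c^\infty$, the $i$-th derivative of $\mathbb E[B_t\varphi(y_v)]$ at zero is

$$\mathbb E[s_v\lambda^i\varphi^{(i)}(y_v)]=\mathbb E[\lambda^i]\,\mathbb E[s_v\varphi^{(i)}(y_v)]=0.$$

So $\|B_t\|_4=O(|t|^\ell)$, and $j(t)\le Ct^{2\ell}$ for all $t$. Write $\varepsilon=1-m_v^2$. Both $m_u^2$ and $1-|m|^2$ are at most $\varepsilon$. Hence (3) gives

$$(1-\varepsilon)^{\ell+1}\le C\alpha\,\varepsilon^{\ell+1}+o_{\mathbb P}(1),$$

which is the claim. ∎

### D.2 Theorem 5.2

Let $p_0$ be an even Schwartz probability density whose Fourier transform is supported in $[-\frac12,\frac12]$. The square of a suitable band-limited function will do. Take the law with density

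$$p_0(\lambda)\gamma(\nu)(1+\cos\lambda\,\sin\nu).$$

The Fourier transform of $p_0\cos$ vanishes on $(-\frac12,\frac12)$. So the marginals are $p_0$ and $\gamma$, and $k^\star=\infty$. Since $\mathbb E[\nu\mid\lambda]=e^{-1/2}\cos\lambda$, Proposition 2.1 applies with $T=\cos$ and $p=1$.

Let $0<|t|\le1$, and let $q$ be the density of $\mathbb E[s_v;\ y_v+t\lambda\in\cdot\,]$. Writing $\mathbb E_0$ for the product law, its Fourier transform is

$$\hat q(\omega)=\mathbb E_0[\cos\lambda\ e^{i\omega t\lambda}]\ \mathbb E_0[s_v\sin\nu\ e^{i\omega y_v}].$$

The first factor vanishes for $|\omega|<1/(2|t|)$. The second is at most $Ce^{-\omega^2/4}$ in modulus, because $\mathbb E_0[s_v\sin\nu\mid y_v]$ is a multiple of $\cos(y_v/\sqrt2)$. Hence $\|q\|_\infty\le Ce^{-c/t^2}$.

For every $R>0$, the Cauchy–Schwarz and Chebyshev inequalities give $\|q\|_1\le2R\|q\|_\infty+C/R$. So $\|q\|_1\le C\|q\|_\infty^{1/2}$. The variable $\mathbb E[s_v\mid y_v+t\lambda]$ has $L^1$ norm $\|q\|_1$ and bounded $L^4$ norm. By interpolation,

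$$j(t)\le C\|q\|_1^{2/3}\le Ce^{-c'/t^2}.$$

Also $j(0)=0$. If the error is $\varepsilon\le\frac12$, then $m_u^2/m_v^2\le2\varepsilon$. So (3) gives $\frac12\le C\alpha e^{-c'/(2\varepsilon)}+o_{\mathbb P}(1)$, as required. ∎

### D.3 Theorem 5.3

First let $k=\infty$. Take $\lambda=e^{2\pi L}\xi\nu$, where $L$ is independent and uniform on $\{1,\dots,K\}$. By symmetry, $\mathbb E[\nu\mid\lambda]=0$.

**Step 1 (one scale).** Let $a=y_v+t\xi\nu$ and $j_0(t)=\|\mathbb E[s_v\mid a]\|_2^2$. Given $\xi$, the variable $a$ is Gaussian with variance $V_\xi=1+\sqrt2t\xi+t^2\ge\frac12$, and

$$\mathbb E[s_v\mid a,\xi]=\frac{t\,\xi\,a}{\sqrt2\,V_\xi}.$$

This gives $j_0(t)\le t^2$.

For $|t|\ge2$ we have $1/V_\xi=t^{-2}(1+O(1/|t|))$. The log-ratio of the two conditional densities of $a$ is then at most $C(1+a^2/t^2)/|t|$ in modulus, and so is $\mathbb E[\xi\mid a]$. Thus

$$|\mathbb E[s_v\mid a]|\le C|a|(1+a^2/t^2)/t^2,$$

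which gives $j_0(t)\le C/t^2$.

**Step 2 (all scales).** Conditioning also on $L$,

$$j(t)\le\frac1K\sum_{l=1}^Kj_0(e^{2\pi l}t)\le\frac CK\qquad\text{for all }t,$$

because the sum is dominated by two geometric series. The bound on the autoencoder follows from (3).

**Step 3 (the baseline).** Take $p=2$ and $T(h)=\cos(\frac12\log(1+h^2)+\phi)$. Given $L=l$, the variable $T(y_u)$ tends almost surely to $\cos(\log|\nu|+\phi)$ as $l\to\infty$. So, as $K\to\infty$,

$$\mathbb E[T(y_u)\mathrm{He}_2(y_v)]\to\tfrac12\,\mathrm{Re}\big(e^{i\phi}\,\mathbb E[|\nu|^{i}(\nu^2-1)]\big).$$

The last expectation equals $i\,2^{i/2}\Gamma(\frac{1+i}2)/\sqrt\pi\ne0$. For a suitable $\phi$ and all large $K$, the constant $\kappa$ is therefore bounded below by an absolute constant. Proposition 2.1 applies with a constant that does not depend on $K$.

**Step 4 (finite $k$).** Draw the latents from $P_k$ with probability $1/K$, and from the law above otherwise. Then $k^\star=k$ and $\nu$ remains standard Gaussian. The constant $\kappa$ changes by $O(1/K)$. Conditioning on the mixture component shows that the bound on $j$ increases by at most $1/K$. ∎

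## E Proof of the upper bound in Theorem 5.1

Write $m=(a,b)$ and $r^2=1-a^2-b^2$. For a smooth function $f$, set

$$\Phi_f(a,b)=\mathbb Ef(a\lambda+g_b),\qquad g_b=by_v+\sqrt{1-b^2}\,g.$$

This is the population value of the index $f$. By (2), $\partial_b\Phi_f=\mathbb E[s_vf'(a\lambda+g_b)]$. For $i<\ell$, the definition of $\ell$ gives

$$\mathbb E[\lambda^if^{(i)}(g_b)]=\mathbb E[\lambda^i]\,\mathbb Ef^{(i)}(g),\qquad \mathbb E[s_v\lambda^if^{(i+1)}(g_b)]=0. \tag{7}$$

**Step 1 (a polynomial index).** Since $\mathbb E[\lambda^\ell\mid\nu]$ is not constant, there is a $p\ge1$ with

$$\mathbb E[\lambda^\ell\mathrm{He}_p(y_v)]=2^{-p/2}\mathbb E[\lambda^\ell\mathrm{He}_p(\nu)]\ne0.$$

Because $\ell\ge4$, (7) gives $\Phi_{\mathrm{He}_4}=a^4\mathbb E\lambda^4$. It also gives

$$\Phi_{\mathrm{He}_{\ell+p}}=\sum_{i=\ell}^{\ell+p}\binom{\ell+p}{i}a^ib^{\ell+p-i}\,\mathbb E[\lambda^i\mathrm{He}_{\ell+p-i}(y_v)].$$

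So, for any $\eta>0$, a linear combination $f_0$ of these two polynomials satisfies

$$\Phi_{f_0}=-a^4+\eta\,a^\ell\big(b^p+aQ(a,b)\big),$$

where the polynomial $Q$ does not depend on $\eta$. We fix a small $\eta$, depending only on the law, as specified in Step 4.

**Step 2 (the activation).** Multiply $f_0$ by a smooth cutoff at a large radius. Add small multiples of fixed $C_c^\infty$ functions to restore the values $\mathbb Ef_0^{(i)}(g)$ for $i<\ell$. This is possible because these linear functionals are independent on $C_c^\infty$. Call the result $f$.

As the radius grows, the derivatives of $f-f_0$ up to order $\ell+1$ tend to zero locally uniformly, under a fixed polynomial bound. By (7) and Taylor's formula in $a$ to order $\ell$, we can fix the radius so that on the unit disc

$$|\Phi_f-\Phi_{f_0}|\le\tfrac{\eta}{10}|a|^\ell,\qquad |\partial_b\Phi_f-\partial_b\Phi_{f_0}|\le\tfrac{\eta}{10}|a|^\ell.$$

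Put $\tau=\alpha^{-1/(2\ell+2)}$, and define

$$F(h)=f(h)+\frac{2\tau^2}{\mathbb E\lambda^2}h^2-1-\|f\|_\infty,\qquad \sigma(h)=h-\sqrt{h^2-F(h)}.$$

For large $\alpha$, the activation $\sigma$ is smooth and Lipschitz. Its index is $F$, which is unbounded above, so $\sigma$ is admissible. Up to an additive constant, $\Phi_F$ equals

$$\phi(a,b)=-(a^2-\tau^2)^2+\eta\,a^\ell(b^p+aQ+e_1),$$

and

$$\partial_b\phi=\eta\,a^\ell(pb^{p-1}+a\,\partial_bQ+e_2),$$

where $|e_1|,|e_2|\le\frac1{10}$.

**Step 3 (fluctuations).** Uniformly over unit vectors $w$,

$$|G_n(w)-\Phi_F(m)|\le Cr/\sqrt\alpha+o_{\mathbb P}(1)=Cr\tau^{\ell+1}+o_{\mathbb P}(1). \tag{8}$$

For the quadratic part of $F$, this follows from the block estimates in Appendix A.

For $f$, fix $m$ and subtract $f(m\cdot y)$, which obeys the law of large numbers. Symmetrization and contraction bound the expected supremum of the remaining centered process by $4\|f'\|_\infty r\sqrt{d/n}$. The bounded differences inequality and a finite net in $m$ then give (8).

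**Step 4 (locating the minimizer).** For small $\tau$, we have $\phi(\tau,\sqrt{1-\tau^2})\ge0.8\,\eta\tau^\ell$. By (8), the overlaps of an ERM estimator satisfy

$$\phi(a,b)\ge0.7\,\eta\tau^\ell$$

with probability tending to one.

Since $\ell\ge4$, positivity of $\phi$ implies $(a^2-\tau^2)^2\le\eta(2+\sup|Q|)a^4$, with the supremum taken over the unit disc. We choose $\eta$ so small that this forces $0.9\tau^\ell\le|a|^\ell\le1.1\tau^\ell$. The lower bound on $\phi$ then gives $\mathrm{sign}(a^\ell)\,b^p\ge\frac12$ for small $\tau$.

Consequently $\mathrm{sign}(b)\,\partial_b\phi\ge\eta\tau^\ell/4$ along the segment from $(a,b)$ to $(a,\mathrm{sign}(b)\sqrt{1-a^2})$. This segment has length at least $r^2/2$. Comparing the estimator with the unit vector at its endpoint, and using (8),

$$\eta\tau^\ell r^2/8\le Cr\tau^{\ell+1}+o_{\mathbb P}(1).$$

So $r\le C'\tau$ with probability tending to one. The error is then

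$$a^2+r^2\le C''\tau^2=C''\alpha^{-1/(\ell+1)}.\qquad∎$$
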